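# The Exact Latency Threshold for Scalable Coalitional $H_\infty$ Leader-Following Control on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coalitional zero-sum game of Ren, Liang, Lv and Duan yields an $H_\infty$ attenuation level that does not depend on the communication graph, but its implementation uses instantaneous messages. This paper determines how far that guarantee extends when every hop takes time $\tau>0$. The graphs are undirected, the measurements are relative, and the agents are identical, linear, and controllable from both the control and the attack. Controllers may be nonlinear, time-varying and tailored to the graph. We prove that a family of networks admits a common attenuation level if and only if $\alpha\tau<\mu$. Here $\alpha$ is the spectral abscissa of the agent, and $\mu$ is the exponential rate at which local operations invert the pinned Laplacian. For the networks of condition number at most $\kappa$, we show that $\mu=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. When $\alpha=0$, we also determine the optimal level of every individual network, up to constants independent of the network and of $\tau$. For a platoon of $N$ double integrators it is of order $(1+N\tau)^2$.

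**Index Terms:** multi-agent systems, leader-following consensus, min-max game, communication delay, fundamental limits.

## I. Introduction

A robust consensus design is useful for large networks only if its guarantee survives the addition of agents. Ren, Liang, Lv and Duan [1] obtain such a guarantee from a game between a coalition of controllers and a coalition of attackers. They weight both inputs by the pinned Laplacian $H=L+G$. The global Riccati equation then splits, and the network inherits the attenuation level of a single agent.

The optimal strategy contains $H^{-1}$, so each input depends on measurements from the whole network. In [1] it is evaluated by a sliding-mode algorithm with instantaneous links. Any physical link has some latency. This raises the question of which networks retain a size-independent level under latency, if the algorithm may be replaced by any controller whatsoever.

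### A. Related Works

Scaling limits for linear consensus protocols are known in terms of lattice dimension [2] and of the smallest eigenvalue of the pinned Laplacian [3]–[5]. Conditions linking unstable poles to the Laplacian eigenratio appear in [6], [7], and with delay in [8]. These concern convergence under identical linear protocols. The trade-off between latency and connectivity for linear feedback is studied in [9]. For a given network, delay-constrained linear $H_\infty$ synthesis reduces to a linear matrix inequality [10], which does not reveal the dependence on the graph.

The closest lower bound is due to Farnam and Sarlette [11]. They use the finite speed of information to rule out string stability for a chain of double integrators with identical, possibly nonlinear, communicating controllers. We use the same principle with the performance index of [1]. Our bounds cover arbitrary undirected graphs, general linear agents and nonidentical controllers, and they come with matching designs.

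Several tools are borrowed. The information pattern is partially nested in the sense of Ho and Chu [12]. Bounding nonlinear minimax decisions by a Gaussian adversary is an idea from robust team theory [13]. Chebyshev polynomials and the rate $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ are classical for inverses of sparse matrices [14] and in distributed optimization [15]. Our controller combines prediction [16] with disturbance reconstruction as in [17]. Taking roots of powers, in Theorem 4, imitates the proof that a character of a Banach algebra has norm one.

### B. Contributions

All results hold under Assumptions 1 and 2 below.

1. An arbitrary family of networks admits a common attenuation level exactly when $\alpha\tau<\mu$ (Theorem 4). The critical case is settled by feeding the tracking error back as a new attack and iterating, which works for nonlinear controllers (Theorem 2).
2. For $\alpha=0$, the optimal level of every network is of order $(1+\tau\rho)^\nu$ (Theorem 3). The radius $\rho$ depends only on the network and its sensors, and $\nu$ is the size of the agent's largest Jordan block on the imaginary axis.
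3. We compute the threshold for networks of bounded condition number, and the order of blow-up near it (Theorem 5). We also find the largest threshold among bounded-degree families with unit edge weights whose agents can lie arbitrarily far from the leader (Theorem 6).

## II. Preliminaries and Problem Formulation

### A. Basic Graph Theory

A *network* $\mathcal G$ is a weighted graph on $N$ agents with Laplacian $L$, together with pinning gains $G=\operatorname{diag}(g_i)\ge0$. Agent $i$ is *pinned* if $g_i>0$. Put $H=L+G$. Its smallest eigenvalue is $\lambda$ and its condition number is $\operatorname{cond}(H)$. The hop distance between agents is $d(i,j)$, and $\mathcal B(i,r)=\{j:d(i,j)\le r\}$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or the $L_2[0,\infty)$ norm of a signal. Kronecker products are suppressed: graph matrices act on the agent index, agent matrices act within each agent, and the two kinds commute.

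### B. Problem Formulation

The agents obey $\dot x_i=Ax_i+Bu_i+Dw_i$ and the leader obeys $\dot x_0=Ax_0$. With $\xi_i=x_i-x_0$,

$$\dot\xi=A\xi+Bu+Dw,\qquad \delta=H\xi. \tag{1}$$

With the same local weights $Q,R,\gamma$ at every agent, the cost of [1] is $\frac12(\|z\|^2-\gamma^2\|Hw\|^2)$, where

$$z=(Q^{1/2}\delta,\;R^{1/2}Hu).$$

**Assumption 1.** The pairs $(A,B)$ and $(A,D)$ are controllable, and $Q,R>0$. The graph is undirected and connected, its edge weights are positive, and some agent is pinned.

Thus $H>0$. Let $\alpha$ be the largest real part of an eigenvalue of $A$, and let $\nu$ be the size of the largest Jordan block with that real part. Then $\|e^{At}\|\le C(1+t)^{\nu-1}e^{\alpha t}$. The realization $(A,D,Q^{1/2})$ is minimal. Hence some entry $p(s)$ of $Q^{1/2}(sI-A)^{-1}D$ has a pole $s_0$ of order $\nu$ with $\operatorname{Re}s_0=\alpha$. Fix such an entry.

Fix also a gain $K$ with $A_c=A-BK$ Hurwitz, for example the Riccati gain of [1]. The strategy of [1] is $u=-H^{-1}K\delta=-K\xi$. Its gain $\gamma_K$ from $Hw$ to $z$ is the same on every network.

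Positive constants $c,C$ depend only on $(A,B,D,Q,R,K)$ and may change between occurrences. We write $X\asymp Y$ for $cY\le X\le CY$.

**Assumption 2.** Agent $j$ has the measurement $y_j=M_j\xi$, in one of two fixed models.

- *Aggregated sensing*, as in [1]: $M_j$ is row $j$ of $H$, so $y_j=\delta_j$.
- *Edgewise sensing*: $y_j$ lists $g_j\xi_j$ and the differences $\xi_j-\xi_k$ for all neighbors $k$.

A controller is a Borel map from continuous signals $y$ to locally square-integrable signals $u$. For every $i$ and $t$, the input $u_i$ on $[0,t]$ is determined by the signals $y_j$ on $[0,t-\tau_{ij}]$, where

$$\tau_{ij}=(1+d(i,j))\tau,\qquad \tau>0.$$

Intervals with a negative right endpoint are empty.

**Remark 1.** One hop is needed to form a relative measurement, and one more for each relay. Memory, message size, gains and offline knowledge of the network are unrestricted. The closed loop has a unique solution, constructed on successive intervals of length $\tau$, and this solution is Borel in $(\xi(0),w)$.

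The matrix $M_j$ involves only agents $k$ with $d(j,k)\le1$. For such $k$, the triangle inequality gives

$$\tau_{i\ell}\le\tau_{ij}+\tau_{k\ell}\qquad\text{for all } i,\ell. \tag{2}$$

**Problem 1.** A controller *achieves level* $\gamma$ if $\delta(t)\to0$ from every initial state when $w=0$, and $\|z\|\le\gamma\|Hw\|$ for all $w\in L_2$ when $\xi(0)=0$. Determine the infimum $\gamma^*(\mathcal G,\tau)$ of the achievable levels. Determine also which families $\mathfrak F$ are *scalable*, meaning that

$$\bar\gamma(\mathfrak F,\tau):=\sup_{\mathcal G\in\mathfrak F}\gamma^*(\mathcal G,\tau)<\infty .$$

### C. Local Inversion of the Pinned Laplacian

Let $\mathcal S_r$ be the space of real $N\times N$ matrices whose row $i$ is a linear combination of rows of the $M_j$ with $d(i,j)<r$. In particular $\mathcal S_0=\{0\}$. Define the *inversion error* and the *inversion radius* by

$$\varepsilon_r=\min_{F\in\mathcal S_r}\|H(I-F)H^{-1}\|,\qquad \rho=\min\{r:\varepsilon_r\le\tfrac12\}. \tag{3}$$

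Each $\varepsilon_r$ is the value of a semidefinite program. Under aggregated sensing it equals the minimum of $\|I-HW\|$ over matrices with $W_{ij}=0$ for $d(i,j)\ge r$. For $\kappa>1$, put

$$\mu_\kappa=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

**Lemma 1.**

(a) The sequence $\varepsilon_r$ is nonincreasing, with $\varepsilon_0=1$ and $\varepsilon_{r+s}\le\varepsilon_r\varepsilon_s$. It vanishes once $r$ exceeds the diameter.

(b) If $\operatorname{cond}(H)\le\kappa$, then $\varepsilon_r\le2e^{-\mu_\kappa r}$.

(c) Let $V$ be a nonempty set of agents at distance at least $r$ from every pinned agent. If $f\in\mathbb R^N$ equals $1$ within distance $r$ of $V$, then $\varepsilon_r\ge\lambda\sqrt{|V|}/|Hf|$.

*Proof.* (a) The spaces $\mathcal S_r$ increase. Row $i$ of any $F\in\mathcal S_r$ is supported in $\mathcal B(i,r)$, so $\mathcal S_r\mathcal S_s\subset\mathcal S_{r+s}$. Now use $(I-F)(I-F')=I-(F+F'-FF')$. Beyond the diameter $I\in\mathcal S_r$, because the rows of $H$ span $\mathbb R^N$.

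(b) The rescaled Chebyshev polynomial $\pi_r$ of degree $r$ has $\pi_r(0)=1$ and $|\pi_r|\le1/\cosh(\mu_\kappa r)$ on $[\lambda,\kappa\lambda]$. Since $H\in\mathcal S_1$, we may take $F=I-\pi_r(H)$.

(c) If $i\in V$ and $d(i,j)<r$, then $M_jf=0$. So $(I-F)f$ equals $1$ on $V$ for every $F\in\mathcal S_r$, and $|H(I-F)f|\ge\lambda\sqrt{|V|}$. ∎

For a nonempty family $\mathfrak F$, the sequence $\bar\varepsilon_r=\sup_{\mathcal G\in\mathfrak F}\varepsilon_r$ is also submultiplicative. By Fekete's lemma, the *inversion rate*

$$\mu(\mathfrak F)=\lim_{r\to\infty}\frac{-\log\bar\varepsilon_r}{r}=\sup_{r\ge1}\frac{-\log\bar\varepsilon_r}{r}\in[0,\infty] \tag{4}$$

exists. It is positive exactly when $\rho$ is bounded on $\mathfrak F$.

## III. Bounds on the Optimal Attenuation Level

This section bounds $\gamma^*$ from both sides in terms of the sequence $\varepsilon_r$.

### A. A Distributed Strategy

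**Theorem 1.** Under Assumptions 1 and 2, a linear time-invariant controller with delays achieves the level

$$\gamma_K+C\int_0^\infty\varepsilon_{\lfloor t/\tau\rfloor}\,(1+t)^{\nu-1}e^{\alpha t}\,dt. \tag{5}$$

*Proof.* Choose minimizers $F_r$ in (3). Then $F_0=0$, and $F_r=I$ for large $r$. Write row $i$ of $F_r-F_{r-1}$ as $\sum_{j:d(i,j)<r}c^r_{ij}M_j$, with row vectors $c^r_{ij}$. With all signals zero at negative times, use

$$\begin{aligned}
\dot\eta_j&=A_c\eta_j-B(Ky_j+M_ju),\qquad \eta_j(0)=0,\\
u_i(t)&=-\sum_{r\ge1}\ \sum_{j:\,d(i,j)<r}c^r_{ij}\,Ke^{r\tau A}(y_j+\eta_j)(t-r\tau).
\end{aligned}$$

The input $u_i$ on $[0,t]$ uses $y_j$, and the inputs $u_k$ with $d(j,k)\le1$, only on $[0,t-\tau_{ij}]$. By (2) and induction on $\lfloor t/\tau\rfloor$, this controller satisfies Assumption 2.

Let $\dot\zeta=A_c\zeta+Dw$ with $\zeta(0)=\xi(0)$. In closed loop, $y_j+\eta_j$ and $M_j\zeta$ solve the same initial value problem. Hence $u=-K\hat\xi$, where

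$$\hat\xi(t)=\sum_{r\ge1}(F_r-F_{r-1})e^{r\tau A}\zeta(t-r\tau).$$

Put $\Omega(t)=(I-F_{\lfloor t/\tau\rfloor})e^{At}$. We claim that

$$\tilde\xi(t):=\xi(t)-\hat\xi(t)=\Omega(t)\xi(0)+\int_0^t\Omega(s)Dw(t-s)\,ds. \tag{6}$$

First let $w=0$ and consider $\hat\xi(t)+\Omega(t)\xi(0)$. It starts at $\xi(0)$, and the jumps of its two terms at $t=r\tau$ cancel. Between these times its derivative is

$$A_c\hat\xi+A\Omega\xi(0)=A(\hat\xi+\Omega\xi(0))+Bu.$$

It therefore equals $\xi$. Superposition gives (6) for general $w$.

The closed loop now reads

$$\dot\delta=A_c\delta+DHw+BKH\tilde\xi,\qquad Hu=-K\delta+KH\tilde\xi .$$

If $w=0$, then $\tilde\xi$ vanishes after a finite time, so $\delta\to0$. If $\xi(0)=0$, then $\|z\|\le\gamma_K\|Hw\|+C\|H\tilde\xi\|$. Young's inequality applied to (6) gives

$$\|H\tilde\xi\|\le\|Hw\|\int_0^\infty\varepsilon_{\lfloor t/\tau\rfloor}\|e^{At}D\|\,dt,$$

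and (5) follows. ∎

In particular, every single network has $\gamma^*<\infty$.

### B. A Lower Bound for All Strategies

Let $\mathcal P$ be the causal convolution with transfer function $p(s)$. Write $\|\mathcal P^m\|_h$ for the operator norm of its $m$th power on $L_2[0,h]$.

**Theorem 2.** Under Assumptions 1 and 2, $\gamma^*\ge c$, and for all integers $r\ge0$ and $m\ge1$,

$$(\gamma^*)^m\ \ge\ \varepsilon_r\,\|\mathcal P^m\|_{(r+1)\tau}. \tag{7}$$

*Proof.* Fix a controller achieving level $\gamma$, and let $\xi(0)=0$. Equalities between signals hold almost everywhere.

**Part 1: the inputs depend locally on the attack.** Write $f\sim_{i,t}f'$ if $M_jf=M_jf'$ on $[0,t-\tau_{ij}]$ for every $j$. Call a map $U$ *local* if $f\sim_{i,t}f'$ always implies $U(f)_i=U(f')_i$ on $[0,t]$. By (2),

$$f\sim_{i,t}f'\ \text{ and }\ d(j,k)\le1\quad\Longrightarrow\quad f\sim_{k,\,t-\tau_{ij}}f'. \tag{8}$$

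We show that the closed-loop map $w\mapsto u$ is local, by induction on $\lfloor t/\tau\rfloor$. For $t<\tau$ the input uses no measurement. Now let $w\sim_{i,t}w'$. By (8) and the induction hypothesis, $M_ju=M_ju'$ on $[0,t-\tau_{ij}]$. Since $\dot y_j=Ay_j+BM_ju+DM_jw$, also $y_j=y_j'$ on that interval. Assumption 2 gives $u_i=u_i'$ on $[0,t]$.

**Part 2: the error is reused as an attack.** The entry $p$ selects one attack channel and one coordinate of $Q^{1/2}\xi_i$. Given $f\in L_2([0,\infty);\mathbb R^N)$, apply $f_i$ to that channel of agent $i$, and let $\Phi(f)_i$ be that coordinate of the response. Then $H\Phi(f)$ is part of $z$, so $\|H\Phi(f)\|\le\gamma\|Hf\|$. Thus $\Phi$ maps $L_2$ to itself, and its iterates satisfy

$$\|H\Phi^m(f)\|\le\gamma^m\|Hf\|. \tag{9}$$

By (1) and Part 1, $\Phi=\mathcal P+U$ with $U$ local, where $\mathcal P$ acts on each agent separately. By (8), a local map preserves every relation $\sim_{i,t}$. So does $\mathcal P$, which is causal and commutes with each $M_j$. Hence $\Phi$ preserves these relations. The recursion $U_1=U$, $U_{m+1}=\mathcal PU_m+U\circ\Phi^m$ now shows that

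$$\Phi^m=\mathcal P^m+U_m,\qquad U_m\text{ local}.$$

No linearity of $U$ has been used.

**Part 3: a Gaussian attack.** The nuclear norm is dual to the spectral norm. By (3) and the Hahn–Banach theorem, there is a matrix $X$ of nuclear norm at most $1$ with

$$\operatorname{tr}X=\varepsilon_r,\qquad \operatorname{tr}(X^THFH^{-1})=0\quad\text{for all }F\in\mathcal S_r .$$

Take a singular value decomposition $X=\sum_\ell\sigma_\ell b_\ell a_\ell^T$ and independent standard normal variables $n_\ell$. Put

$$a=\sum_\ell\sqrt{\sigma_\ell}\,n_\ell a_\ell,\qquad b=\sum_\ell\sqrt{\sigma_\ell}\,n_\ell b_\ell,\qquad v=H^{-1}a.$$

Then $\mathbb E|a|^2=\mathbb E|b|^2\le1$, and $\mathbb E[b^TYa]=\operatorname{tr}(X^TY)$ for every matrix $Y$.

Choose $F$ with only its $i$th row nonzero, equal to a row of some $M_j$ with $d(i,j)<r$. This shows that $(Hb)_i$ is uncorrelated with the vector $Z_i=(M_jv)_{d(i,j)<r}$. The two are jointly Gaussian, so they are independent.

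Let $h=(r+1)\tau$, and let $\theta\in L_2[0,h]$ be extended by zero. If $d(i,j)\ge r$, then $h-\tau_{ij}\le0$. By locality, the restriction of $U_m(v\theta)_i$ to $[0,h]$ is therefore a Borel function of $Z_i$. By (9), its norm is at most a fixed multiple of $|v|$, so the expectations below exist. Independence gives $\mathbb E[(Hb)_i\,U_m(v\theta)_i]=0$ on $[0,h]$. Summing over $i$,

$$\mathbb E\big[b^TH\Phi^m(v\theta)\big]=\mathbb E[b^Ta]\,\mathcal P^m\theta=\varepsilon_r\,\mathcal P^m\theta\qquad\text{on }[0,h].$$

By (9), the left side has norm at most $\gamma^m\,\mathbb E[|a||b|]\,\|\theta\|\le\gamma^m\|\theta\|$. Taking the supremum over $\theta$ and the infimum over $\gamma$ proves (7).

**Part 4: the constant bound.** Fix $\psi_0$ with $D^T\psi_0\ne0$, and let $\psi(t)=(1-t)\psi_0$ on $[0,1]$ and $\psi=0$ afterwards. Choose $w$ so that $(Hw)_1=D^T\psi$ and the other components of $Hw$ vanish. Multiply the equation for $\delta_1$ by $\psi^T$ and integrate by parts:

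$$\|D^T\psi\|^2=-\int_0^1\big[(\dot\psi+A^T\psi)^T\delta_1+\psi^TB(Hu)_1\big]dt\le C\|z\|\le C\gamma\|D^T\psi\|.$$

Hence $\gamma\ge c$. ∎

## IV. The Latency Limits

We now show that the two bounds meet, first for single networks with $\alpha=0$ and then for arbitrary families. Assumptions 1 and 2 remain in force, with either sensing model.

### A. The Optimal Level of a Single Network

**Theorem 3.** If $\alpha=0$, then for every network and every $\tau>0$,

$$c\,(1+\tau\rho)^\nu\ \le\ \gamma^*\ \le\ \gamma_K+C\big(\tau\rho+(\tau\rho)^\nu\big).$$

In particular, $\gamma^*\asymp(1+\tau\rho)^\nu$.

*Proof.* Lemma 1(a) gives $\varepsilon_{\lfloor t/\tau\rfloor}\le2^{1-t/(\tau\rho)}$. Inserting this in (5) gives the upper bound.

Since $\varepsilon_{\rho-1}>\frac12$, inequality (7) with $m=1$ gives $\gamma^*\ge\frac12\|\mathcal P\|_{\tau\rho}$. Allowing complex inputs does not change this norm. The response of $\mathcal P$ to $e^{s_0t}$ has transform $p(s)/(s-s_0)$. It therefore equals $c_0t^\nu e^{s_0t}+O((1+t)^{\nu-1})$ with $c_0\ne0$. As $|e^{s_0t}|=1$, we get $\|\mathcal P\|_h\ge ch^\nu$ for all $h$ above some constant $h_0$. For $\tau\rho\le h_0$, use $\gamma^*\ge c$. ∎

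### B. The Scalability Threshold

**Theorem 4.** A family $\mathfrak F$ with inversion rate $\mu$ is scalable if and only if

$$\alpha\tau<\mu .$$

If it is scalable and $\mu<\infty$, then

$$\bar\gamma(\mathfrak F,\tau)\ \ge\ \sup_{\operatorname{Re}s>\mu/\tau}|p(s)|. \tag{10}$$

*Proof.* Suppose that $\alpha\tau<\mu'<\mu$. By (4), $\bar\varepsilon_re^{\mu'r}$ is bounded. So the integral in (5) is bounded uniformly over $\mathfrak F$.

Conversely, suppose that $\bar\gamma<\infty$. We may assume $\mu<\infty$, and we put $\sigma=\mu/\tau\ge0$. By (4), $\bar\varepsilon_r\ge e^{-\mu r}$ for every $r$. Apply (7) with $r=\lfloor h/\tau\rfloor$ and take the supremum over the family:

$$\|\mathcal P^m\|_h\le\bar\gamma^m e^{\sigma h}\qquad\text{for all }h>0,\ m\ge1 .$$

Let $f_m$ be the response of $\mathcal P^m$ to $e^{-t}$, an input of norm less than $1$. For $\operatorname{Re}s>\sigma$, the Cauchy–Schwarz inequality on unit intervals gives

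$$\int_0^\infty|f_m(t)e^{-st}|\,dt\le\bar\gamma^m\sum_{n\ge0}e^{\sigma(n+1)-n\operatorname{Re}s}=:\bar\gamma^m\Lambda(s).$$

Here $\Lambda(s)$ is finite and independent of $m$. The Laplace transform of $f_m$ is $p(s)^m/(s+1)$. Thus $p$ is analytic on $\operatorname{Re}s>\sigma$, and there

$$|p(s)|^m\le|s+1|\,\Lambda(s)\,\bar\gamma^m .$$

Taking $m$th roots and letting $m\to\infty$ proves (10). A rational function bounded on an open half-plane has no pole in its closure. Hence $\alpha=\operatorname{Re}s_0<\sigma$. ∎

**Remark 2.** When $\alpha>0$ and $\nu=1$, the case $m=1$ of (7) yields only $\alpha\tau\le\mu$ in general. The iteration is what excludes equality.

### C. Networks with Bounded Condition Number

**Theorem 5.** Let $\kappa>1$, and let $\mathfrak F_\kappa$ consist of all networks with $\operatorname{cond}(H)\le\kappa$. Then $\mathfrak F_\kappa$ is scalable if and only if

$$\alpha\tau<\mu_\kappa=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

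If this holds and $\kappa\ge2$, then

$$\bar\gamma(\mathfrak F_\kappa,\tau)\asymp\Big(1+\frac{\tau}{\mu_\kappa-\alpha\tau}\Big)^{\nu}.$$

*Proof.* Lemma 1(b) gives $\mu(\mathfrak F_\kappa)\ge\mu_\kappa$. For the reverse inequality, take a rational number $q=n_1/n_2\ge e^{2\mu_\kappa}$ and an integer $r\ge1$. Form layers $V_0,\dots,V_r$ with $|V_k|=n_1^kn_2^{r-k}$. Join every agent of $V_k$ to every agent of $V_{k+1}$ with weight $1/|V_k|$. Pin the agents of $V_r$ with gain $q$.

Each agent has total weight $q$ toward the next layer and $1$ toward the previous layer, when these exist. Let $T$ be diagonal with entries $q^{-k/2}$ on $V_k$. The Gershgorin discs of $T^{-1}HT$ have center $q$ and radius $\sqrt q$ on $V_0$. Elsewhere they have center $q+1$ and radius at most $2\sqrt q$. Hence

$$\operatorname{spec}H\subset\big[(\sqrt q-1)^2,(\sqrt q+1)^2\big], \tag{11}$$

and the choice of $q$ gives $\operatorname{cond}(H)\le\kappa$.

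Apply Lemma 1(c) with $V=V_0$ and $f=\mathbf 1$:

$$\varepsilon_r\ge\kappa^{-1}\sqrt{|V_0|/N}\ge\kappa^{-1}(r+1)^{-1/2}q^{-r/2}.$$

So $\mu(\mathfrak F_\kappa)\le\frac12\log q$. Letting $q\downarrow e^{2\mu_\kappa}$ gives $\mu(\mathfrak F_\kappa)=\mu_\kappa$, and Theorem 4 gives the threshold.

Now let $\kappa\ge2$ and $\beta=\mu_\kappa/\tau-\alpha>0$. Since $e^{\mu_\kappa}<6$, Lemma 1(b) gives $\varepsilon_{\lfloor t/\tau\rfloor}e^{\alpha t}\le12e^{-\beta t}$. By (5), $\bar\gamma\le C(1+1/\beta)^\nu$. By (10) and continuity, $\bar\gamma\ge|p(s_0+\beta)|$. This is at least $c\beta^{-\nu}$ when $\beta$ is below some constant. For larger $\beta$, use $\gamma^*\ge c$. ∎

**Remark 3.** This threshold is not caused by the Laplacian weights in the cost. On $\mathfrak F_\kappa$, replacing $(H\xi,Hu,Hw)$ by $(\xi,u,w)$ changes the gain of any controller by a factor of at most $\kappa$. The same threshold therefore holds for the unweighted $H_\infty$ problem.

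### D. Networks with Bounded Degree

For an integer $\Delta\ge3$, call a network *$\Delta$-bounded* if its edge weights are $1$, every agent has at most $\Delta$ neighbors, and its nonzero pinning gains lie in $[1,\Delta]$. Then $\|H\|\le3\Delta$. With $N_p$ pinned agents, $\lambda\le\mathbf 1^TH\mathbf 1/N\le\Delta N_p/N$.

**Theorem 6.**

(a) Every $\Delta$-bounded network satisfies

$$\frac{\log(1/\lambda)}{14\log(\Delta+1)}\le\rho\le\Big\lceil\sqrt{3\Delta/\lambda}\,\Big\rceil .$$

Hence, for $\alpha=0$, a family of $\Delta$-bounded networks is scalable if and only if $\inf\lambda>0$.

(b) If a family of $\Delta$-bounded networks contains agents arbitrarily far from all pinned agents, then $\mu\le\frac12\log(\Delta-1)$. Equality holds for the complete $(\Delta-1)$-ary trees whose leaves are pinned with gain $\Delta-1$.

*Proof.* (a) The upper bound follows from Lemma 1(b) with $\kappa=3\Delta/\lambda$, since $\mu_\kappa\ge2/\sqrt\kappa$.

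For the lower bound, take $F\in\mathcal S_\rho$ with $\|H(I-F)H^{-1}\|\le\frac12$. Every ball of radius $\rho$ has at most $b=(\Delta+1)^\rho$ agents. Regard the leader as an extra vertex of value $0$, joined to the pinned agents. Then $f^THf$ is a sum of squared differences over edges, with weights at least $1$.

We first bound the entries of $F$. A column $f$ of $F$ has at most $b$ nonzero entries, and

$$|Hf|\le\|HFH^{-1}\|\,\|H\|\le9\Delta/2.$$

Each agent is joined by a path of at most $b$ edges to a vertex where $f$ vanishes. So $f_k^2\le b\,f^THf$ for each $k$, and $|f|^2\le b^2|f||Hf|$. Therefore $|F_{ij}|\le9\Delta b^2/2$.

Let $\phi$ be a unit vector with $H\phi=\lambda\phi$. Then

$$|(I-F)\phi|\le\lambda^{-1}|H(I-F)\phi|\le\tfrac12,$$

so $|F\phi|\ge\frac12$. Let $E_i$ be the part of $\phi^TH\phi$ coming from the edges and pins inside $\mathcal B(i,\rho)$. Then $\sum_iE_i\le b\lambda$.

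If this ball contains a pinned agent, then $|\phi_k|\le\sqrt{bE_i}$ throughout it. Otherwise row $i$ of $F$ sums to zero, and $|\phi_k-\phi_i|\le\sqrt{bE_i}$ throughout it. In both cases $|(F\phi)_i|\le\frac92\Delta b^3\sqrt{bE_i}$. Summing the squares gives

$$1\le81\Delta^2b^8\lambda\le(\Delta+1)^{6+8\rho}\lambda\le(\Delta+1)^{14\rho}\lambda .$$

The statement on scalability follows from Theorem 3.

(b) We may assume $\mu>0$. Then $\rho$ is bounded on the family, so $\lambda\ge\lambda_0>0$ by (a). Given $r$, choose a member with an agent $i$ at distance at least $r$ from the pinned agents. The ball $\mathcal B(i,r)$ has at most $3(\Delta-1)^r$ agents. Apply Lemma 1(c) with $V=\{i\}$ and $f$ the indicator of this ball:

$$\bar\varepsilon_r\ge\frac{\lambda_0}{3\sqrt3\,\Delta}(\Delta-1)^{-r/2}.$$

This proves the inequality. The trees have the same total weights between layers as the networks in Theorem 5, with $q=\Delta-1$. They therefore satisfy (11), and Lemma 1(b) gives $\mu\ge\frac12\log(\Delta-1)$. ∎

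## V. Multi-vehicle Cooperation Example

The feedback-linearized vehicles of [1] are planar double integrators with $D=B$, $Q=10I$ and $R=I$. Thus $\alpha=0$ and $\nu=2$, and we may take $p(s)=\sqrt{10}/s^2$. Without latency, the Riccati strategy used in [1] achieves level $2$ on every network.

### A. Platoons

Consider the path $1,\dots,N$ with unit weights, in which only vehicle $1$ is pinned, with gain $1$. Under either sensing model,

$$\gamma^*\asymp(1+N\tau)^2 .$$

By Theorem 3 it suffices to show $\rho\asymp N$. Lemma 1(a) gives $\rho\le N$. For the reverse bound, assume $N\ge8$. Fix a smooth function $\chi$ equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,1]$. Take

$$f_i=\chi(i/N),\qquad V=\{i\ge3N/4\},\qquad r=\lfloor N/4\rfloor .$$

Then $|Hf|\le\|\chi''\|_\infty N^{-3/2}$, and the Cauchy–Schwarz inequality along the path gives $\lambda\ge N^{-2}$. Lemma 1(c) yields $\varepsilon_r\ge1/(2\|\chi''\|_\infty)$. Since $\varepsilon_r\le2^{-\lfloor r/\rho\rfloor}$, we obtain $\rho\ge cN$.

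Under the aggregated sensing of [1], the lower bound can be made explicit. Suppose that $W_{ij}=0$ for $d(i,j)\ge r$. Since $\mathbf 1^TH=(1,0,\dots,0)$, the last $N-r$ entries of $\mathbf 1^T(I-HW)$ equal $1$. Hence $\varepsilon_r\ge\sqrt{1-r/N}$. A step input gives $\|\mathcal P\|_h\ge h^2/\sqrt2$. With $r=\lfloor4N/5\rfloor$ and $m=1$, inequality (7) gives

$$\gamma^*\ge\frac{16}{25\sqrt{10}}(N\tau)^2>\frac{(N\tau)^2}{5}.$$

At $\tau=0.1$ s, no controller achieves level $2$ for $32$ or more vehicles.

### B. The Best Sparse Topology

Fix $\Delta$ and pin a single vehicle. Then $\lambda\le\Delta/N$. By Theorems 3 and 6(a), every $\Delta$-bounded topology has a level of order at least $(1+\tau\log N)^2$, with a constant that also depends on $\Delta$. A balanced binary tree attains this order, because its diameter, and hence its inversion radius, is $O(\log N)$. Rewiring can therefore reduce the growth from $N^2$ to $\log^2N$, but no further.

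## VI. Conclusion

On undirected networks with delayed relative measurements, the coalitional game of [1] keeps a size-independent attenuation level exactly when $\alpha\tau<\mu$. A linear controller attains this threshold, and no nonlinear or nonidentical design can move it. For $\alpha=0$, the same controller is optimal on every network up to a constant factor.

The exact constants remain open, as does the order of $\gamma^*$ on an individual network when $\alpha>0$. Directed graphs are not treated. The controller of Theorem 1 runs in a distributed way, but its coefficients are computed offline from the whole graph.
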